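# Limits of inference on the noise of heteroscedastic time series with unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary ergodic location-scale time series whose conditional mean $m$ and volatility $\sigma$ are unknown Borel functions of a possibly infinite past. When the noise density has a uniformly continuous $r$th derivative, a weighted kernel estimator of this derivative is shown to be strongly consistent in supremum norm, provided that $E[m^2+\sigma^2+\sigma^{-(r+1)}]<\infty$. In this class none of the three exponents can be lowered, whatever the estimator, and no rate of convergence holds. We also prove that no nontrivial hypothesis on a positive noise density of this smoothness can be tested consistently, even among first-order models in which $m$, $\sigma$ and $1/\sigma$ have all their moments.

## Contents

1. Introduction
2. General assumptions
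3. Kernel estimation without a parametric model
4. Lower bounds for estimation
5. Lower bounds for tests
6. Some examples

## 1. Introduction

The noise density of a time series is usually estimated by fitting a model and smoothing the residuals. See Robinson (1987) for linear processes, and Liebscher (1999) and Müller, Schick and Wefelmeyer (2005) for nonlinear autoregressions. Residuals also serve to test hypotheses on the noise, as in the symmetry test of Bai and Ng (2001).

This paper deals with the models

$$X_i=m(Z_{i-1})+\sigma(Z_{i-1})\varepsilon_i,\quad i\in\mathbb Z. \tag{1.1}$$

Here $(X_i)$ is stationary and ergodic, $Z_i=(X_i,\dots,X_{i-q+1})$ with $1\le q\le\infty$, and $m$ and $\sigma>0$ are Borel functions. The noise $\varepsilon_i$ is independent of $(X_j)_{j<i}$ and has a density $f$ with mean zero and variance one.

Ngatchou-Wandji (2008, Theorem 6.1 and Corollary 6.1) obtains estimators of $f^{(r)}$ in (1.1) that converge uniformly, in probability, without any mixing condition. He assumes that $m$ and $\sigma$ belong to known smooth parametric families, that these have an envelope with a finite fourth moment, and that $\sigma$ is bounded away from zero. His bandwidth satisfies $n^{1/2}h_n^{r+2}\to\infty$. He motivates the estimators by the study of symmetry and multimodality, and suggests building goodness-of-fit tests on them.

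Our aim is to determine what remains possible when $m$, $\sigma$ and $q$ are unknown and only $X_1,\dots,X_n$ are observed. For densities with a uniformly continuous $r$th derivative, we prove the following.

* Consistent estimation does not need the parametric form. On the class defined by $E[|m|^{p_1}+\sigma^{p_2}+\sigma^{-p_3}]<\infty$, an estimator of $f^{(r)}$ that is consistent in supremum norm exists **if and only if**
$$p_1\ge2,\qquad p_2\ge2,\qquad p_3\ge r+1 .$$
Each further derivative thus costs exactly one negative moment of the volatility. Corollary 4.1 also gives the corresponding integral test on the tails.
* Convergence can be arbitrarily slow, even when $m=0$ and $1/2\le\sigma\le1$ (Theorem 4.2).
* Among positive densities, **no nontrivial hypothesis** on $f$ admits a consistent test, even when $q=1$ and $m$, $\sigma$, $1/\sigma$ have all their moments (Theorem 5.1). For simple hypotheses, symmetry and unimodality, this persists when $\sigma$ is bounded away from zero (Theorem 5.2).

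Each lower bound exhibits a failure under one fixed process, which does not vary with $n$. The functions $m$ and $\sigma$ in the counterexamples are irregular. Remark 3.2 explains why some irregularity is needed.

The closest positive results that we know concern regression with iid data. Devroye, Felber, Kohler and Krzyżak (2012) prove $L^1$-consistency without smoothness of the regression function when the error is independent of the design. Györfi and Walk (2012) estimate in $L^1$ the density of the unstandardized error of a heteroscedastic regression. Efromovich (2005) obtains oracle rates under smoothness assumptions. To our knowledge, neither the consistency result above nor the necessity of its conditions was known. For general ergodic processes, the marginal density cannot be estimated (Adams and Nobel (1998)), and particular hypotheses cannot be tested, such as equality in law (Ryabko (2010)) and independence (Yao (2026)). Theorem 5.1 treats all hypotheses on the noise at once, in a class of Markov chains where the noise density can be estimated.

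Several ideas are borrowed. The estimator uses the universal forecasts of Algoet (1992) and Morvai, Yakowitz and Györfi (1996). Building a process in stages so as to defeat a given procedure is classical; see Ornstein and Weiss (1990). Hiding randomness in the fine structure of a regressor underlies the negative results of Devroye, Schäfer, Györfi and Walk (2003) and Shah and Peters (2020). The link between testability and $F_\sigma$ sets is that of Dembo and Peres (1994). The last step in the proof of Theorem 5.1 follows the derivation of the drop theorem of Daneš (1972) from Ekeland's principle; see Penot (1986).

Section 2 fixes the notation. Section 3 constructs the estimator. Sections 4 and 5 contain the lower bounds, and Section 6 gives examples.

## 2. General assumptions

Throughout, $r\ge0$ is an integer and $\mathcal F_i$ is the $\sigma$-field generated by $(X_j)_{j\le i}$. We write $m_i=m(Z_{i-1})$ and $\sigma_i=\sigma(Z_{i-1})$. A *model* is the law $P$ of a process satisfying (1.1). Since $m_i$ and $\sigma_i^2$ are the mean and variance of $X_i$ given $\mathcal F_{i-1}$, the law $P$ determines the noise density, which we denote by $f_P$.

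An *estimator of $f^{(r)}$* is a sequence of functions $T_n(x)=T_n(x;X_1,\dots,X_n)$ such that $\|T_n-u\|_\infty$ is measurable for every continuous $u$. It is *consistent under $P$* if $\|T_n-f_P^{(r)}\|_\infty\to0$ in probability. No uniformity in $P$ is required.

Let $\mathbb B_r$ be the Banach space of $C^r$ functions $u$ such that $u,\dots,u^{(r)}$ vanish at infinity and

$$\|u\|=\int(1+x^2)|u(x)|\,dx+\sum_{j=0}^r\|u^{(j)}\|_\infty<\infty .$$

Let $\mathcal D_r$ be the closed convex set of densities in $\mathbb B_r$ with mean zero and variance one. Let $\mathcal D_r^+$ consist of those that are positive everywhere.

A density $f$ with mean zero and variance one belongs to $\mathcal D_r$ exactly when it has a uniformly continuous $r$th derivative. Indeed, such a derivative is the uniform limit of its mollifications, which vanish at infinity because $f$ is integrable. In particular it is bounded, so the argument can be repeated for the lower derivatives.

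Let $\mathbb G=\mathbb R\times(0,\infty)$ be the affine group, with product $(a,s)(a',s')=(a+sa',ss')$ and identity $\iota=(0,1)$. We give it the complete metric $d((a,s),(a',s'))=|a-a'|+|\log(s/s')|$. For $\tau=(a,s)$ put $(\tau u)(x)=s^{-1}u((x-a)/s)$. Then $\tau(\tau'u)=(\tau\tau')u$, and

$$\|\tau u\|_1=\|u\|_1,\qquad\|(\tau u)^{(j)}\|_\infty=s^{-(j+1)}\|u^{(j)}\|_\infty. \tag{2.1}$$

The map $(\tau,u)\mapsto\tau u$ is continuous from $\mathbb G\times\mathbb B_r$ to $\mathbb B_r$, since compactly supported functions are dense and the operator norms are locally bounded in $\tau$. In this notation, the density of $X_i$ given $\mathcal F_{i-1}$ is $(m_i,\sigma_i)f$.

If a density $u$ has mean $a$ and standard deviation $s$, its *standardization* is $\bar u=(a,s)^{-1}u$. For a finitely supported probability $\mu$ on $\mathbb G$ we write $\mu u=\sum_\tau\mu(\tau)\,\tau u$. The convolution $\nu*\mu$ is the law of $\alpha\beta$ for independent $\alpha\sim\nu$ and $\beta\sim\mu$.

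The positive results use the following assumptions:

$(\mathcal M_1)$ $E[m_0^2+\sigma_0^2]<\infty$, that is, $E[X_0^2]<\infty$.

$(\mathcal M_2)$ $E[\sigma_0^{-(r+1)}]<\infty$.

$(\mathcal K_1)$ The kernel $K$ is a $C^{r+1}$ probability density supported in $[-1,1]$.

$(\mathcal K_2)$ $h_n\to0$ and $nh_n^{2r+1}/\log n\to\infty$.

Assumption $(\mathcal K_2)$ is the bandwidth condition of Silverman (1978) for directly observed iid variables. It is weaker than $h_n\to0$ together with $n^{1/2}h_n^{r+2}\to\infty$.

## 3. Kernel estimation without a parametric model

Theorem 1 of Morvai, Yakowitz and Györfi (1996) provides measurable maps $\Pi_t$ from $\mathbb R^t$ to the probability laws on $\mathbb R$ with the following property. For every real stationary ergodic process, $\Pi_t(X_{-t},\dots,X_{-1})$ converges weakly, almost surely, to the law of $X_0$ given $\mathcal F_{-1}$.

We extract a location and a scale from these forecasts. For a law with quantile function $F^{-1}$, put

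$$\Lambda(F)=\Big(2\int_{1/4}^{3/4}F^{-1},\ \int_{1/2}^{3/4}F^{-1}-\int_{1/4}^{1/2}F^{-1}\Big)$$

if the second coordinate is positive, and $\Lambda(F)=\iota$ otherwise. At an atomless law this coordinate is positive and $\Lambda$ is weakly continuous, since quantile functions converge almost everywhere and boundedly on $[1/4,3/4]$. For a density $u$ we have $\Lambda(\tau u)=\tau\Lambda(u)$.

Let $\hat\tau_i=(\hat a_i,\hat b_i)=\Lambda(\Pi_{i-1}(X_1,\dots,X_{i-1}))$, with $\hat\tau_1=\iota$. Define residuals and weights by

$$\hat\eta_i=\frac{X_i-\hat a_i}{\hat b_i},\qquad w_i=w(\hat\tau_i),\qquad w(a,b)=\exp(-|a|-b-1/b).$$

Let $W_n=\sum_{i=1}^nw_i$. Let $u_n$ and $v_n^2$ be the mean and variance of $\hat\eta_1,\dots,\hat\eta_n$ with weights $w_i/W_n$, where $v_n=1$ if this variance is zero. With $K_h(x)=K(x/h)/h$, the estimator is

$$\hat f_n(x)=v_n\hat g_n(u_n+v_nx),\qquad\hat g_n(x)=\frac1{W_n}\sum_{i=1}^nw_iK_{h_n}(x-\hat\eta_i). \tag{3.1}$$

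For the analysis, put $\lambda=\Lambda(f)$, $g=\lambda^{-1}f$ and $\tau_i=(a_i,b_i)=(m_i,\sigma_i)\lambda$. Thus $b_i$ is a constant multiple of $\sigma_i$. Given $\mathcal F_{i-1}$, the density of $X_i$ is $\tau_ig$, and that of $\hat\eta_i$ is

$$g_i=\hat\tau_i^{-1}\tau_i\,g .$$

**Lemma 3.1.** *Let $\Phi_i(\tau)=\Phi(\tau;(X_{i+l})_{l\in\mathbb Z})$, where $\Phi$ is measurable, continuous in $\tau\in\mathbb G$, and such that $E\sup_\tau|\Phi_0(\tau)|<\infty$. Then $n^{-1}\sum_{i=1}^n\Phi_i(\hat\tau_i)\to E[\Phi_0(\tau_0)]$ almost surely.*

*Proof.* We use the ergodic theorem of Maker (1940); see also Breiman (1957). It states that if $S$ is an ergodic measure-preserving map, $Y_i\to Y$ almost surely and $E\sup_i|Y_i|<\infty$, then $n^{-1}\sum_{i=1}^nY_i\circ S^i\to E[Y]$ almost surely.

Let $S$ be the shift. Then $\hat\tau_i\circ S^{-i}=\Lambda(\Pi_{i-1}(X_{1-i},\dots,X_{-1}))$ converges almost surely to $\Lambda((m_0,\sigma_0)f)=\tau_0$. Take $Y_i=\Phi_0(\hat\tau_i\circ S^{-i})$. $\square$

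**Theorem 3.1.** *Consider any model (1.1) with $f\in\mathcal D_r$, and assume $(\mathcal M_1)$, $(\mathcal K_1)$ and $(\mathcal K_2)$.*

(i) *If $(\mathcal M_2)$ holds, then $\|\hat f_n^{(j)}-f^{(j)}\|_\infty\to0$ almost surely for $j=0,\dots,r$.*

(ii) *With or without $(\mathcal M_2)$, $\|\hat f_n-f\|_1\to0$ almost surely.*

*Proof.* All limits of random quantities are almost sure. We write $h=h_n$ and assume that $h\le1$. The constants $C$ do not depend on $i$, $n$ or $x$.

*Step 1: normalization.* For $k=0,1,2$, the function $w(a,b)\{(X_i-a)/b\}^k$ is bounded in absolute value by $C(1+|X_i|^k)$. The variable $(X_0-a_0)/b_0$ has density $g$ and is independent of $\tau_0$. Hence Lemma 3.1 gives

$$\frac1n\sum_{i=1}^nw_i\hat\eta_i^k\to\bar w\int x^kg(x)\,dx,\qquad\bar w=E[w(\tau_0)]\in(0,1).$$

The pair formed by the mean and standard deviation of $g$ is $\lambda^{-1}$. So $W_n/n\to\bar w$ and $\lambda_n=(u_n,v_n)^{-1}\to\lambda$. Now

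$$\hat f_n-f=\lambda_n(\hat g_n-g)+(\lambda_ng-\lambda g).$$

By (2.1) and the continuity of the action, it suffices to prove both assertions for $\hat g_n$ and $g$.

*Step 2: the predictable part.* Assume $(\mathcal M_2)$ and let $j\le r$. By (2.1), for every $\tau=(a,b)$,

$$w(\tau)\,\|(\tau^{-1}\tau_ig)^{(j)}-g^{(j)}\|_\infty\le w(\tau)\{1+(b/b_i)^{j+1}\}\|g^{(j)}\|_\infty\le C\big(1+\sigma_i^{-(j+1)}\big).$$

The left-hand side is continuous in $\tau$ and vanishes at $\tau_i$. Lemma 3.1 therefore yields

$$\frac1n\sum_{i=1}^nw_i\|g_i^{(j)}-g^{(j)}\|_\infty\to0. \tag{3.2}$$

Define the martingale differences

$$D_i(x)=w_i\Big\{K^{(j)}\Big(\frac{x-\hat\eta_i}h\Big)-E\Big[K^{(j)}\Big(\frac{x-\hat\eta_i}h\Big)\,\Big|\,\mathcal F_{i-1}\Big]\Big\},$$

and let $S_n(x)=(nh^{j+1})^{-1}\sum_{i=1}^nD_i(x)$. Then

$$\frac{W_n}n\big(\hat g_n^{(j)}-g^{(j)}\big)=S_n+\frac1n\sum_{i=1}^nw_i\,K_h*\big(g_i^{(j)}-g^{(j)}\big)+\frac{W_n}n\big(K_h*g^{(j)}-g^{(j)}\big).$$

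The last two terms tend to zero uniformly, by (3.2) and the uniform continuity of $g^{(j)}$.

*Step 3: the martingale part.* Let $\Omega_n$ be the event $\sum_{i=1}^nw_i\|g_i\|_\infty\le n\|g\|_\infty$. It occurs for all large $n$, by (3.2) with $j=0$ and because $\bar w<1$. We have $|D_i(x)|\le C$, and on $\Omega_n$,

$$\sum_{i=1}^nE[D_i^2(x)\mid\mathcal F_{i-1}]\le h\|K^{(j)}\|_2^2\sum_{i=1}^nw_i\|g_i\|_\infty\le Cnh .$$

By Freedman (1975), a martingale $L_n$ that starts at zero, has increments bounded by $c$ and has predictable variance $V_n$ satisfies

$$P(|L_n|\ge y,\ V_n\le v)\le2\exp\{-y^2/(2v+2cy)\}.$$

Hence for each $\delta>0$ there is $c_\delta>0$ such that

$$P(\{|S_n(x)|\ge\delta\}\cap\Omega_n)\le2\exp(-c_\delta nh^{2j+1}).$$

By $(\mathcal K_2)$ and the Borel-Cantelli lemma, $S_n\to0$ uniformly on a grid of mesh $n^{-3}$ in $[-n,n]$. The Lipschitz constant of $S_n$ is at most $Ch^{-j-2}=O(n^2)$, so the convergence is uniform on $[-n,n]$.

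For $|x|>n$, the kernel term vanishes unless $|\hat\eta_i|>n-1$. Since $w_i|\hat\eta_i|\le C(1+|X_i|)$,

$$\sup_{|x|>n}|S_n(x)|\le\frac C{nh^{j+1}}\cdot\frac1{n-1}\sum_{i=1}^n(1+|X_i|+|m_i|+\sigma_i).$$

This tends to zero by the ergodic theorem, and (i) is proved.

*Step 4: proof of (ii).* Put $w_i^*=w_i\min(1,b_i/\hat b_i)$. These weights are $\mathcal F_{i-1}$-measurable and lie in $[0,w_i]$. Lemma 3.1 gives $n^{-1}\sum_{i=1}^nw_i^*\to\bar w$. Moreover,

$$w(\tau)\min(1,b_i/b)\,\|\tau^{-1}\tau_ig-g\|_\infty\le2\|g\|_\infty ,$$

so (3.2) holds for $w_i^*$ and $j=0$ without $(\mathcal M_2)$. Steps 2 and 3 then show that $g_n^*=W_n^{-1}\sum_{i=1}^nw_i^*K_h(\cdot-\hat\eta_i)$ tends to $g$ uniformly. As $\hat g_n\ge g_n^*\ge0$, dominated convergence gives

$$\|\hat g_n-g\|_1=2\int(g-\hat g_n)_+\le2\int(g-g_n^*)_+\to0.\qquad\square$$

**Remark 3.1.** *Step 4 writes $\hat g_n$ as a uniformly consistent estimator plus a nonnegative function of vanishing mass. Without $(\mathcal M_2)$, this function may contain high and narrow peaks, produced at times when the volatility is much smaller than its forecast. Section 4 shows that no estimator can always distinguish such peaks from features of $f$.*

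**Remark 3.2.** *Suppose that $q$ is finite and known, that $f>0$, and that $m$ and $\sigma>0$ are continuous on $\mathbb R^q$. Multiply $w_i$ by the indicator of $\{i>q,\ Z_{i-1}\in[-1,1]^q\}$. This event has positive probability, and $m_i$, $\sigma_i$, $1/\sigma_i$ are bounded on it. The proof then applies without $(\mathcal M_1)$ and $(\mathcal M_2)$. The first-order counterexamples of Theorem 4.1 therefore cannot in general be continuous.*

## 4. Lower bounds for estimation

Let $M:\mathbb R\to\mathbb G$ be Borel and let $u\in\mathbb B_r$ be a positive density. The transition density $(z,x)\mapsto(M(z)u)(x)$ is positive. So it has at most one invariant probability, and the stationary chain, if it exists, is ergodic. We denote its law by $P[M,u]$. If $u=\kappa\bar u$ with $\kappa\in\mathbb G$, this is a model (1.1) with $q=1$, $(m,\sigma)=M\kappa$ and noise density $\bar u$.

A *step function* will mean a map $M:\mathbb R\to\mathbb G$ of period one that is constant on each of finitely many half-open intervals partitioning $[0,1)$. Let $V$ be its set of values. The stochastic matrix

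$$\Gamma(\alpha,\alpha')=\int_{\{M=\alpha'\}}\alpha u,\qquad\alpha,\alpha'\in V, \tag{4.1}$$

is positive. It has a unique invariant probability $\nu$, which is positive on $V$ and depends continuously on $\Gamma$. The density $\nu u$ is invariant for the chain. Thus $P[M,u]$ exists, and $\nu$ is the law of $M(X_0)$. We call $\nu$ the *regime law*.

Let $\mathcal T_r$ be the class of models $P[M,f]$ with $M$ a step function and $f\in\mathcal D_r^+$. These are first-order threshold models with finitely many regimes, so $m$, $\sigma$ and $1/\sigma$ are bounded. The class includes the iid sequences with density in $\mathcal D_r^+$.

The first lemma shows that a location-scale mixture in the noise can be imitated by rapid oscillations of $m$ and $\sigma$.

**Lemma 4.1.** *Let $f\in\mathcal D_r^+$ and let $M,U$ be step functions. Let $\mu$ be the law of $U$ under the uniform distribution on $[0,1)$. Put $Q=P[M,\mu f]$, with regime law $\nu$. For integers $N\ge1$, put $M^N(z)=M(z)U(Nz)$ and $P^N=P[M^N,f]$, with regime law $\nu^N$. Then, as $N\to\infty$:*

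(i) *$\nu^N$ is carried by the finite support of $\nu*\mu$, and $\nu^N\to\nu*\mu$;*

(ii) *the invariant density of $P^N$ converges in $L^1$ to that of $Q$;*

(iii) *$P^N(A)\to Q(A)$ for every $n$ and every event $A$ depending on $X_1,\dots,X_n$.*

*Proof.* We use Fejér's lemma: if $F\in L^1(\mathbb R^n)$ and $G$ is bounded, Borel and $\mathbb Z^n$-periodic, then $\int F(x)G(Nx)\,dx\to\int F\cdot\int_{[0,1)^n}G$. This is immediate for indicators of boxes and extends by density.

Let $V$ and $V'$ be the sets of values of $M$ and $U$. Under $P^N$, the law of $(M(X_0),U(NX_0))$ is invariant for the stochastic matrix on $V\times V'$ whose entry from $(\alpha,\beta)$ to $(\alpha',\beta')$ is

$$\int(\alpha\beta f)(x)\,\mathbf 1\{M(x)=\alpha'\}\,\mathbf 1\{U(Nx)=\beta'\}\,dx .$$

This entry tends to $\mu(\beta')\int_{\{M=\alpha'\}}\alpha\beta f$. The limit matrix is positive, and by (4.1) its unique invariant probability is $\nu\otimes\mu$. By compactness, the law of $(M(X_0),U(NX_0))$ tends to $\nu\otimes\mu$, which gives (i).

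The invariant densities $\nu^Nf$ then tend in $L^1$ to $\pi=(\nu*\mu)f=\nu(\mu f)$, which gives (ii).

By (ii), the density of $(X_1,\dots,X_n)$ under $P^N$ is within $o(1)$ in $L^1$ of

$$\sum_{\beta_1,\dots,\beta_{n-1}\in V'}\pi(x_1)\prod_{i=1}^{n-1}\big(M(x_i)\beta_if\big)(x_{i+1})\,\mathbf 1\{U(Nx_i)=\beta_i\}.$$

Integrate over $A$ and apply Fejér's lemma to each term. In the limit each indicator is replaced by $\mu(\beta_i)$, and the sum becomes $Q(A)$. $\square$

Repeating this imitation infinitely often gives the tool behind all our lower bounds.

**Proposition 4.1.** *Let $f\in\mathcal D_r^+$. Let $\xi_1,\xi_2,\dots$ be independent random elements of $\mathbb G$ with finitely supported laws $\mu_k$, such that $\xi_k\to\iota$ in probability. Put $f_k=\overline{\mu_kf}$. Let $A_{k,n}$ be events depending on $X_1,\dots,X_n$, and let $\gamma_k$ be numbers such that*

$$\liminf_{n\to\infty}Q(A_{k,n})>\gamma_k\quad\text{for all }k\text{ and all }Q\in\mathcal T_r\text{ with }f_Q=f_k. \tag{4.2}$$

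*Then there are increasing sequences $(k_j)$, $(n_j)$ and a model $P$ with $q=1$ and $f_P=f$ such that*

(i) *$P(A_{k_j,n_j})\ge\gamma_{k_j}$ for all $j$;*

(ii) *for every lower semicontinuous $\Phi:\mathbb G\to[0,\infty)$,*

$$E_P[\Phi(m_0,\sigma_0)]\le2\liminf_{j\to\infty}E[\Phi(\xi_{k_1}\cdots\xi_{k_j})].$$

*Proof.* Start from $M_0\equiv\iota$ and $k_0=n_0=0$. We construct step functions $M_j$ and integers $k_j$, $n_j$ by induction. Write $P_j=P[M_j,f]$, and let $\nu_j$ and $\pi_j$ be its regime law and invariant density. With $c_j=2^{2^{-j}}$, we require for $j\ge1$ that

(a) $P_j(A_{k_l,n_l})>\gamma_{k_l}$ for $1\le l\le j$;

(b) $\|\pi_j-\pi_{j-1}\|_1<2^{-j}$;

(c) $\nu_j\le c_j\,\nu_{j-1}*\mu_{k_j}$;

(d) the set of $z\in[0,1)$ with $d(M_j(z),M_{j-1}(z))>2^{-j}$ has Lebesgue measure at most $2^{-j}$.

Suppose that stage $j-1$ is complete. Let $V$ be the set of values of $M_{j-1}$, and put $Q_k=P[M_{j-1},\mu_kf]$. As $k\to\infty$,

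$$\|\mu_kf-f\|_1\le E\|\xi_kf-f\|_1\to0.$$

By (4.1), the regime law of $Q_k$ tends to $\nu_{j-1}$, and so its invariant density $\tilde\pi_k$ tends to $\pi_{j-1}$ in $L^1$. The $L^1$ distance between the densities of $(X_1,\dots,X_n)$ under $Q_k$ and $P_{j-1}$ is at most $\|\tilde\pi_k-\pi_{j-1}\|_1+(n-1)\|\mu_kf-f\|_1$. We can therefore fix $k=k_j>k_{j-1}$ so large that:

* $Q_k(A_{k_l,n_l})>\gamma_{k_l}$ for $1\le l<j$;
* $\|\tilde\pi_k-\pi_{j-1}\|_1<2^{-j}$;
* the regime law of $Q_k$ is strictly less than $c_j\nu_{j-1}$ at every point of $V$;
* $\mu_k\{\beta:\max_{\alpha\in V}d(\alpha\beta,\alpha)>2^{-j}\}\le2^{-j}$.

The model $Q_{k_j}$ belongs to $\mathcal T_r$ and has noise density $f_{k_j}$. By (4.2), there is $n_j>n_{j-1}$ with $Q_{k_j}(A_{k_j,n_j})>\gamma_{k_j}$.

Take a step function $U$ with law $\mu_{k_j}$, and put $M_j(z)=M_{j-1}(z)U(Nz)$. Property (d) holds for every $N$. By Lemma 4.1 and the strict inequalities above, (a), (b) and (c) hold for $N$ large. This completes the induction.

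By (d), periodicity and the Borel-Cantelli lemma, $M_j$ converges almost everywhere to a Borel map $M:\mathbb R\to\mathbb G$. By (b), $\pi_j$ converges in $L^1$ and almost everywhere to a density $\pi$. Since $f$ is continuous, for each $n$,

$$\pi_j(x_1)\prod_{i=1}^{n-1}(M_j(x_i)f)(x_{i+1})\to\pi(x_1)\prod_{i=1}^{n-1}(M(x_i)f)(x_{i+1})$$

almost everywhere on $\mathbb R^n$. Both sides are probability densities, so the convergence holds in $L^1$ by Scheffé's lemma. The case $n=2$ shows that $\pi$ is invariant. Hence $P=P[M,f]$ exists, and (i) follows from (a).

Finally, (c) and $\prod_jc_j=2$ give $\nu_j\le2\,\mu_{k_1}*\cdots*\mu_{k_j}$. By Fatou's lemma, $\int\Phi(M)\pi\le\liminf_j\int\Phi(M_j)\pi_j$, and (ii) follows. $\square$

The next lemma supplies mixtures with a large moment and prescribed tails.

**Lemma 4.2.** *Let $p\ge1$, and let $\Psi:[1,\infty)\to(0,1]$ be nonincreasing with $\int_1^\infty t^{p-1}\Psi(t)\,dt=\infty$. There are independent variables $Y_k$, each taking finitely many values in $\{1,2,\dots\}$, such that for all $k$ and all $t\ge1$,*

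$$\Pr(Y_k>1)\le2^{-k},\qquad E[Y_k^p]\ge k,\qquad\Pr(Y_1\cdots Y_k>t)\le\Psi(t)/2 .$$

*Proof.* Suppose that $Y_1,\dots,Y_{k-1}$ are chosen. Let $B_k$ be the largest value of their product, with $B_1=1$. Define $Y_k\in\{1,\dots,L\}$ by

$$\Pr(Y_k\ge l)=2^{-k-1}\Psi(B_kl),\qquad2\le l\le L .$$

Then $E[Y_k^p]\ge2^{-k-1}\sum_{l=2}^Ll^{p-1}\Psi(B_kl)$, which exceeds $k$ for $L$ large.

Considering the least $l\ge2$ with $B_kl>t$, we see that $\Pr(Y_k\ge2,\ B_kY_k>t)\le2^{-k-1}\Psi(t)$. If $Y_1\cdots Y_k>t$ and $i\le k$ is the last index with $Y_i\ge2$, then $B_iY_i>t$. Summing over $i$ gives the last inequality. $\square$

**Theorem 4.1.** *Let $(\zeta,p)$ be one of the pairs*

$$(|m_0|,\,2),\qquad(\sigma_0,\,2),\qquad(1/\sigma_0,\,r+1),$$

*and let $\Psi:[1,\infty)\to(0,1]$ be nonincreasing with $\int_1^\infty t^{p-1}\Psi(t)\,dt=\infty$. Let $T_n$ be any estimator of $f^{(r)}$ that is consistent under every model in $\mathcal T_r$. Then for every $f\in\mathcal D_r^+$, for instance the Gaussian density, there is a model $P$ with $q=1$ and noise density $f$ such that*

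(i) *$P(\zeta>t)\le\Psi(t)$ for $t\ge1$, and the other two of $|m_0|$, $\sigma_0$, $1/\sigma_0$ are bounded;*

(ii) *$\|T_{n_j}-f^{(r)}\|_\infty\to\infty$ almost surely along a deterministic sequence $(n_j)$.*

*Proof.* Take $Y_k$ from Lemma 4.2. Since $f$ is not a polynomial, there is $x_0$ with $f^{(r)}(x_0)\ne0$. In the three cases put, respectively,

$$\xi_k=(Y_k-1,\,1),\qquad\xi_k=(0,\,Y_k),\qquad\xi_k=\big(x_0(1-1/Y_k),\,1/Y_k\big).$$

Then $\xi_k=\iota$ with probability at least $1-2^{-k}$. The variance $s_k^2$ of $\mu_kf$ is therefore at least $1/2$. By (2.1),

$$\|f_k^{(r)}\|_\infty=s_k^{r+1}\|(\mu_kf)^{(r)}\|_\infty. \tag{4.3}$$

We show that (4.3) tends to infinity. In the first two cases the scale of $\xi_k$ is at least one, so

$$\|(\mu_kf)^{(r)}-f^{(r)}\|_\infty\le2^{1-k}\|f^{(r)}\|_\infty .$$

In the first case $s_k^2\ge\operatorname{Var}(Y_k)\ge\Pr(Y_k=1)E[(Y_k-1)^2]$, and in the second $s_k^2=E[Y_k^2]$. In both, $s_k\to\infty$. In the third case the affine map $\xi_k$ fixes $x_0$, so

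$$|(\mu_kf)^{(r)}(x_0)|=|f^{(r)}(x_0)|\,E[Y_k^{r+1}]\to\infty .$$

Apply Proposition 4.1 with $A_{k,n}=\{\|T_n-f_k^{(r)}\|_\infty\le1\}$ and $\gamma_k=1-2^{-k}$. Condition (4.2) holds by consistency. By the Borel-Cantelli lemma, $P$-almost surely $A_{k_j,n_j}$ occurs for all large $j$. As (4.3) tends to infinity, this proves (ii).

With $Y=Y_{k_1}\cdots Y_{k_j}$, the product $\xi_{k_1}\cdots\xi_{k_j}$ equals, respectively,

$$\Big(\sum_{l=1}^j(Y_{k_l}-1),\,1\Big),\qquad(0,\,Y),\qquad\big(x_0(1-1/Y),\,1/Y\big).$$

Here $0\le\sum_l(Y_{k_l}-1)\le Y$, $Y\ge1$ and $\Pr(Y>t)\le\Psi(t)/2$. Part (ii) of the proposition, applied to indicators of open sets, gives (i). $\square$

**Corollary 4.1.** *Consider the models (1.1) with $f\in\mathcal D_r$.*

(i) *Let $\Psi_1,\Psi_2,\Psi_3:[1,\infty)\to(0,1]$ be nonincreasing. There is an estimator of $f^{(r)}$ that is consistent under all such models with*

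$$P(|m_0|>t)=O(\Psi_1(t)),\quad P(\sigma_0>t)=O(\Psi_2(t)),\quad P(1/\sigma_0>t)=O(\Psi_3(t))$$

*if and only if*

$$\int_1^\infty\{t\Psi_1(t)+t\Psi_2(t)+t^r\Psi_3(t)\}\,dt<\infty .$$

(ii) *Let $p_1,p_2,p_3>0$. There is an estimator of $f^{(r)}$ that is consistent under all such models with $E[|m_0|^{p_1}+\sigma_0^{p_2}+\sigma_0^{-p_3}]<\infty$ if and only if $p_1\ge2$, $p_2\ge2$ and $p_3\ge r+1$.*

*Proof.* Sufficiency is Theorem 3.1. All these classes contain $\mathcal T_r$, so necessity follows from Theorem 4.1. For (ii), take $\Psi(t)=t^{-p}$. $\square$

**Remark 4.1.** *When $f$ is Gaussian, the proof of Theorem 4.1 uses consistency only for noise densities that are finite Gaussian mixtures. Assuming that the noise density is infinitely differentiable, with no known bound on its derivatives, would therefore not change Corollary 4.1.*

Stronger bounds on $m$ and $\sigma$ do not bring a rate of convergence.

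**Theorem 4.2.** *Let $T_n$ be consistent under every model in $\mathcal T_r$, let $f\in\mathcal D_r^+$, and let $0<\delta_n\to0$. There is a model with $q=1$, $m=0$, $1/2\le\sigma\le1$ and noise density $f$ under which $\|T_{n_j}-f^{(r)}\|_\infty/\delta_{n_j}\to\infty$ almost surely along a deterministic sequence $(n_j)$.*

*Proof.* Let the $\xi_k=(0,S_k)$ be independent, with $S_k$ equal to $1$ or $2^{-2^{-k}}$ with equal probabilities. Then

$$\int|x|f_k(x)\,dx=\frac{E[S_k]}{(E[S_k^2])^{1/2}}\int|x|f(x)\,dx<\int|x|f(x)\,dx .$$

So $f_k\ne f$. Since $f_k-f$ is integrable, it is not a polynomial, and $f_k^{(r)}\ne f^{(r)}$. Thus (4.2) holds with $A_{k,n}=\{\|T_n-f^{(r)}\|_\infty\ge k\delta_n\}$ and $\gamma_k=1-2^{-k}$.

All products $\xi_{k_1}\cdots\xi_{k_j}$ lie in the closed set $\{0\}\times[1/2,1]$. The result follows from Proposition 4.1 and the Borel-Cantelli lemma. $\square$

## 5. Lower bounds for tests

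If the noise is observed, every hypothesis that is closed for the Kolmogorov distance can be tested consistently. It suffices to reject when the empirical distribution function is at distance more than $n^{-1/4}$ from the hypothesis. We show that no such test survives when $m$ and $\sigma$ are unknown.

Let $\mathcal C_r$ be the class of models with $q=1$ and $f_P\in\mathcal D_r^+$ for which $|m_0|+\sigma_0+1/\sigma_0$ has finite moments of all orders. It contains $\mathcal T_r$. On this class, Theorem 3.1 gives strongly consistent estimators of $f,\dots,f^{(r)}$.

**Theorem 5.1.** *Let $H$ be any nonempty proper subset of $\mathcal D_r^+$, and let $0<\gamma<1$. There are no rejection regions $R_n$, depending on $X_1,\dots,X_n$, such that for every $P\in\mathcal C_r$,*

$$\limsup_{n\to\infty}P(R_n)<\gamma\ \text{ if }f_P\in H,\qquad\liminf_{n\to\infty}P(R_n)>\gamma\ \text{ if }f_P\notin H. \tag{5.1}$$

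*In particular, no test of $H$ with pointwise asymptotic level less than one on $\mathcal C_r$ is consistent against all alternatives in $\mathcal C_r$.*

*Proof.* Suppose that (5.1) holds. The condition is unchanged when $H$, $R_n$, $\gamma$ are replaced by $\mathcal D_r^+\setminus H$, $R_n^c$, $1-\gamma$. So $H$ and its complement play symmetric roles.

For $f\in\mathcal D_r^+$, let $\operatorname{Mix}(f)\subset\mathcal D_r^+$ be the set of finite mixtures $\mu f$ with mean zero and variance one.

*Step 1: if $f\in H$ and $g\in\operatorname{Mix}(f)$, then $(1-t)f+tg\in H$ for all small $t>0$.*

Otherwise there are $0<t_k\le2^{-k}$ with $f_k=(1-t_k)f+t_kg\notin H$. Write $g=\mu f$ and $\mu_k=(1-t_k)\delta_\iota+t_k\mu$, so that $f_k=\mu_kf=\overline{\mu_kf}$. Apply Proposition 4.1 with $A_{k,n}=R_n$ and $\gamma_k=\gamma$. It gives a model $P$ with $q=1$, $f_P=f$ and $\limsup_nP(R_n)\ge\gamma$.

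The function $\ell(a,s)=\max(1,|a|+s,1/s)$ satisfies $\ell(\tau\tau')\le\ell(\tau)\ell(\tau')$ and $\ell(\iota)=1$. Hence, for every $p>0$,

$$E_P[\ell(m_0,\sigma_0)^p]\le2\prod_{k\ge1}\Big(1+t_k\int\ell^p\,d\mu\Big)<\infty .$$

So $P\in\mathcal C_r$, which contradicts (5.1).

*Step 2: $\operatorname{Mix}(f)$ is dense in $\mathcal D_r$ for every $f\in\mathcal D_r^+$.*

Let $g\in\mathcal D_r$ and $0<s\le1$. The convolution $g_s$ of $g$ and $(0,s)f$ can be written in two ways:

$$g_s=\int f(y)\,[(sy,1)g]\,dy=\int g(a)\,[(a,s)f]\,da .$$

Both are Bochner integrals in $\mathbb B_r$, because $\|(a,1)u\|\le2(1+a^2)\|u\|$. The first shows, by dominated convergence, that $g_s\to g$ as $s\to0$. The second shows that $g_s$ lies in the closed convex hull of $\{\tau f:\tau\in\mathbb G\}$.

Hence some finite mixtures $u_k$ of $f$ converge to $g$ in $\mathbb B_r$. Their means and variances tend to zero and one. So $\bar u_k\to g$, and $\bar u_k\in\operatorname{Mix}(f)$.

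*Step 3: near some boundary point, $H$ or its complement is closed.*

The set $\mathcal D_r^+$ is convex, hence connected. So the boundary $\partial H$ of $H$ relative to $\mathcal D_r^+$ is nonempty. Also, $\mathcal D_r^+=\bigcap_k\{f\in\mathcal D_r:\min_{[-k,k]}f>0\}$ is a $G_\delta$ subset of a complete metric space. Its closed subset $\partial H$ is therefore a Baire space.

Let $\rho_n(f)$ be the probability of $R_n$ for iid observations with density $f$. This is a continuous function of $f$. By (5.1), the space $\mathcal D_r^+$ is covered by the closed sets

$$\bigcap_{n\ge N}\{\rho_n\le\gamma\}\subset H,\qquad\bigcap_{n\ge N}\{\rho_n\ge\gamma\}\subset\mathcal D_r^+\setminus H,\qquad N\ge1 .$$

By Baire's theorem, there is an open ball $O$ of $\mathbb B_r$, centered at some $f_0\in\partial H$, such that $O\cap\partial H$ lies in one of these sets. By symmetry we may assume that $O\cap\partial H\subset H$. Then $f_0\in H$, and

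$$\text{every point of }O\cap\mathcal D_r^+\text{ that is a limit of points of }H\text{ belongs to }H. \tag{5.2}$$

*Step 4: contradiction.*

Since $f_0\in\partial H$, there is $g_0\in(O\cap\mathcal D_r^+)\setminus H$. By (5.2), it is at a positive distance from $H$. Choose $\delta>0$ such that this distance exceeds $3\delta$ and $B=\{u\in\mathcal D_r:\|u-g_0\|\le\delta\}$ is contained in $O$. Put

$$\Delta=\{(1-t)f_0+tu:\ 0\le t\le1,\ u\in B\}.$$

This set is convex and contained in $O\cap\mathcal D_r$. It is closed because $B$ is closed and bounded.

The set $\Delta\cap H$ contains $f_0$ and is also closed. Indeed, a limit of its points has the form $(1-t)f_0+tu$ with $u\in B$. Here $t<1$, since $B$ is at a positive distance from $H$. The limit is therefore a positive density, and (5.2) applies.

By the principle of Ekeland (1974), a continuous function $J\ge0$ on a nonempty complete metric space admits a point $x$ with $J(y)\ge J(x)-\operatorname{dist}(x,y)/2$ for all $y$. So there is $f\in\Delta\cap H$ such that

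$$\|\tilde f-g_0\|\ge\|f-g_0\|-\tfrac12\|\tilde f-f\|\quad\text{for all }\tilde f\in\Delta\cap H. \tag{5.3}$$

Put $D=\|f-g_0\|>3\delta$. By Step 2 there is $g\in\operatorname{Mix}(f)\cap B$. By Step 1 and convexity, $\tilde f=(1-t)f+tg$ belongs to $\Delta\cap H$ for some $0<t<1$. We have

$$\|\tilde f-g_0\|\le D-t(D-\delta),\qquad\|\tilde f-f\|\le t(D+\delta).$$

Now (5.3) gives $2(D-\delta)\le D+\delta$, that is, $D\le3\delta$. This contradiction ends the proof. $\square$

**Corollary 5.1.** *Let $N$ be a nonconstant map from $\mathcal D_r^+$ to a countable set, such as the number of modes. No estimator $\hat N_n$ satisfies $P(\hat N_n=N(f_P))\to1$ for all $P\in\mathcal C_r$.*

*Proof.* For a value $c$ of $N$, take $H=\{N=c\}$ and $R_n=\{\hat N_n\ne c\}$. $\square$

**Remark 5.1.** *The obstruction lies at the boundary of $H$. Two sets of densities at a positive $L^1$ distance from each other can be separated consistently, by Theorem 3.1.*

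In Theorem 5.1 the volatility need not be bounded away from zero, and we do not claim the theorem under that restriction. For the usual hypotheses, however, the restriction does not help.

**Theorem 5.2.** *Let $R_n$ be rejection regions depending on $X_1,\dots,X_n$.*

(i) *Fix $f\in\mathcal D_r^+$. Suppose that $Q(R_n)\to1$ for all $Q\in\mathcal T_r$ with $f_Q\ne f$. Then $\limsup_nP(R_n)=1$ for some model with $q=1$, $m=0$, $1/2\le\sigma\le1$ and noise density $f$.*

(ii) *Suppose that $Q(R_n)\to1$ for all $Q\in\mathcal T_r$ whose noise density is neither symmetric nor unimodal. Then $\limsup_nP(R_n)=1$ for some $P\in\mathcal C_r$ with $\sigma=1$ and Gaussian noise.*

*Proof.* We apply Proposition 4.1 with $A_{k,n}=R_n$ and $\gamma_k=1-2^{-k}$. For (i), use the variables $\xi_k$ from the proof of Theorem 4.2.

For (ii), let $f=\varphi$ be the standard Gaussian density. Let $\xi_k=(4kI_k,1)$, where the $I_k$ are independent Bernoulli variables with means $3^{-k}$. The density $\mu_k\varphi$ has a nonzero third cumulant, so it is not symmetric. Its value at $2k$ is $\varphi(2k)<3^{-k}\varphi(0)$, which is less than its values at $0$ and $4k$. So it is not unimodal, and (4.2) holds.

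Finally, for every $p\ge1$ the $L^p$ norm of $\sum_k4kI_k$ is at most $\sum_k4k\,3^{-k/p}<\infty$. By part (ii) of the proposition, $\sigma=1$ and $P\in\mathcal C_r$. $\square$

## 6. Some examples

The models of Ngatchou-Wandji (2008, Section 6) satisfy $(\mathcal M_1)$ by his envelope condition. They satisfy $(\mathcal M_2)$ for every $r$ by his lower bound on $\sigma$. When $f\in\mathcal D_r$, the estimator (3.1) is thus strongly consistent for all of them, without using their parametric form or the values $X_0,X_{-1},\dots$

The same holds for the stationary finite-variance ARCH($\infty$) process

$$X_i=\Big(\theta_0+\sum_{j\ge1}\theta_jX_{i-j}^2\Big)^{1/2}\varepsilon_i,\qquad\theta_0>0,\quad\theta_j\ge0,\quad\sum_{j\ge1}\theta_j<1 .$$

The coefficients need not be known, parametrized, or decay at any given rate. Stationary ergodic ARMA-GARCH, threshold and invertible bilinear models of the form (1.1) are also covered when their variance is finite.

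For an example in which $\sigma$ is not bounded away from zero, consider $X_i=|X_{i-1}|^\theta\varepsilon_i$ with $0<\theta<1$ and Gaussian noise. The nondegenerate stationary solution has $\sigma_0=\prod_{j\ge1}|\varepsilon_{-j}|^{\theta^j}$. The moment $E|\varepsilon_0|^t$ is finite exactly when $t>-1$, and its logarithm is $O(|t|)$ near zero. Hence $(\mathcal M_1)$ holds, and $(\mathcal M_2)$ holds exactly when $(r+1)\theta<1$. Theorem 3.1 then covers all derivatives of order less than $1/\theta-1$.
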